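# The Price of Limited Control Authority in Dynamic Average Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a speed-limited agent can track the average of inputs held across a network. Time is discrete, information travels one hop per step over a fixed strongly connected digraph, and algorithms are deterministic, with unrestricted messages. In the Euclidean norm, each input moves at most $\mu$ per step, the input increments disagree by at most $\gamma$, and the agent moves at most $c\ge\mu$ per step. The agent and the inputs start at a common point. For scalar inputs we compute the optimal worst-case error exactly: it vanishes with $\gamma$ and does not depend on $c$. In dimension two or more, both properties fail. If $c=\mu$, the optimal error equals $\mu$ times the mean hop distance to the agent, however small $\gamma>0$ is. For all parameter values, we determine the optimal error up to universal constants and give an algorithm within a factor $14$ of it. As a consequence, we identify the speed margin that accurate tracking requires on each digraph.

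## 1. Introduction

This paper is concerned with dynamic average consensus among agents of bounded speed. Each agent measures one time-varying input and must follow the average of all of them by communicating with its neighbors. A typical instance is a team of robots escorting the centroid of a group of moving targets. We ask how much faster than the targets a robot must be, and how much accuracy it loses with a smaller margin, whatever algorithm it uses.

#### Literature review.

Dynamic average consensus algorithms have been designed in continuous time [2, 3] and in discrete time [4]; see the tutorial [5]. Our starting point is the work of Kia, Cortés and Martínez [1]. Their error bounds are proportional to the disagreement $\gamma$ among the input velocities and do not involve the speed $\mu$ of the inputs. Their Lemma 5.2 states that, in continuous time and for scalar inputs, the bound survives saturation of the driving command at any level above $\mu+\gamma$. They treat vector inputs one coordinate at a time, and leave discrete-time operation under limited control authority for future work. These works analyze particular algorithms. It is understood that propagation delays preclude exact tracking [5], but we know of no lower bound over all algorithms that accounts for control authority.

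The closest lower bounds concern the pursuit of a single target. Rote [6] showed that a planar target located with bounded error can escape an equally fast pursuer to distance $\Theta(t^{1/3})$ in time $t$. Klein and Suri [7] treat errors proportional to distance, and bound the speed advantage that compensates for them. Speed augmentation also appears in the mobile server problem [8]. We borrow from [6, 7] the idea that unobserved sideways motion costs the pursuer ground. In those models the sensing error is prescribed. In ours it is produced by the network, and each input increment is revealed in stages until it is known exactly.

We also use several classical devices: the half-difference argument of optimal recovery [9], Lindley's workload recursion [10], shrinkage weights of the kind used in credibility theory [11], and random inputs to defeat deterministic algorithms [12].

#### Statement of contributions.

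We work in the model of the abstract, with $N$ agents and inputs in $\mathbb R^d$. Let $n_r$ be the number of agents within $r$ hops of a given agent, let $q_r=1-n_r/N$, and let $D$ be the largest hop distance to that agent. Define

$$
A=\sum_{r=0}^{D-1}\min\Big\{\mu q_r,\ \gamma\sqrt{q_r/n_r}\Big\},\qquad
B=\mu\sum_{r=0}^{D-1}\frac{q_r}{1+n_r(c^2-\mu^2)/\gamma^2}.\tag{1}
$$

For $c\ge\mu$, we prove the following about the agent's optimal ultimate error $J_d$.

- If $d=1$, then $J_1=A$.
- If $d\ge2$, then $\max\{A,B/10\}\le J_d\le 4A+B$.
- If $d\ge2$ and $c=\mu$, then $J_d=B$, which is $\mu$ times the mean hop distance.
- If $d>D$ and $\gamma\le\mu/\sqrt2$, then $B/(1+2\gamma^2/\mu^2)\le J_d\le A+B$.

Thus $A$ is the price of delay and $B$ is the price of limited authority. For $\gamma\le\mu/\sqrt2$, the margin $c-\mu=\gamma$ of [1] is enough on every digraph to come within a factor $3/2$ of the optimum without a speed limit. On the line, no margin is needed. In the plane, as $\gamma/\mu\to0$, a margin $o(\gamma)$ loses an unbounded factor on every fixed digraph. Our near-optimal algorithm relays the inputs, so it lacks the small messages and the privacy sought in [1]. The lower bounds apply to algorithms with those features as well.

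#### Organization.

Section 2 collects notation and an orthogonal decomposition, and Section 3 states the problem. Section 4 solves the scalar case. Section 5 presents the algorithm for vector inputs, and Section 6 proves the matching lower bounds. Section 7 gives examples and Section 8 concludes. One proof is deferred to Appendix A.

## 2. Preliminaries

This section fixes notation and introduces the decomposition behind both the algorithm and the lower bounds.

### 2.1 Notational conventions

The Euclidean norm on $\mathbb R^d$ is $|\cdot|$. We write $\operatorname{sat}_c(y)=y\min\{1,c/|y|\}$, with $\operatorname{sat}_c(0)=0$, and $t_+=\max\{t,0\}$. For $v=(v^1,\dots,v^N)$ with entries in $\mathbb R^d$, let $\bar v=\frac1N\sum_jv^j$ and $\Pi v=(v^j-\bar v)_j$. Then

$$
\|\Pi v\|^2:=\sum_j|v^j-\bar v|^2=\frac1N\sum_{j<l}|v^j-v^l|^2.\tag{2}
$$

In particular, applying the same $1$-Lipschitz map to every entry does not increase $\|\Pi v\|$.

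### 2.2 Graph theory

Throughout, we fix a strongly connected digraph on $N\ge2$ nodes and one agent $i$. Let $r_j$ be the least number of hops in which information from $j$ reaches $i$, so that $r_i=0$. Let $D=\max_jr_j$. For $-1\le r\le D$, put

$$
\mathcal B_r=\{j:r_j\le r\},\qquad n_r=|\mathcal B_r|,\qquad q_r=1-n_r/N.
$$

The numbers $n_r$ increase strictly from $0$ to $N$. The mean hop distance is $\bar r=\frac1N\sum_jr_j=\sum_{r=0}^{D-1}q_r$.

### 2.3 An orthogonal decomposition along hop distance

Given $\kappa\ge0$, define on $\mathbb R^N$

$$
\langle\phi,\psi\rangle_\kappa=(\kappa+1/N)\sum_j\phi^j\psi^j-\kappa N\bar\phi\,\bar\psi .
$$

For $v\in(\mathbb R^d)^N$, we compute $\langle\phi,v\rangle_\kappa\in\mathbb R^d$ coordinatewise, and we sum squared norms over coordinates. This gives

$$
\|v\|_\kappa^2=\frac1N\sum_j|v^j|^2+\kappa\|\Pi v\|^2=|\bar v|^2+(\kappa+1/N)\|\Pi v\|^2,\tag{3}
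$$

so the form is an inner product. For $-1\le r\le D$, let

$$
f_r^j=\frac{\mathbf 1\{j\notin\mathcal B_r\}}{1+\kappa n_r},\qquad
W_r=\bar f_r=\frac{q_r}{1+\kappa n_r},\qquad
b_r=\frac{\kappa+1/N}{1+\kappa n_r}.
$$

Direct substitution yields

$$
\langle f_r,v\rangle_\kappa=\bar v-b_r\sum_{j\in\mathcal B_r}v^j.\tag{4}
$$

For $r\ge0$ we have $b_r\le1/n_r$, and hence

$$
(\kappa+1/N)W_r\le q_r/n_r.\tag{5}
$$

**Lemma 2.1** (Orthogonal layers). *Fix $1\le R\le D$. Let $h_r=f_{r-1}-f_r$ for $0\le r<R$, let $h_R=f_{R-1}$, and let $w_r=\bar h_r$. Then $h_r$ vanishes on $\mathcal B_{r-1}$, the $h_r$ are orthogonal, and*

$$
\|h_r\|_\kappa^2=w_r>0,\qquad\sum_{r=0}^Rh_r=\mathbf 1,\qquad\sum_{r=0}^Rw_r=1,\qquad\sum_{r=0}^Rr\,w_r=\sum_{r=0}^{R-1}W_r .
$$

*Proof.* The vanishing is immediate. By (4), $\langle f_r,f_l\rangle_\kappa=W_{\max\{r,l\}}$, which gives the orthogonality and the norms. The $W_r$ decrease strictly, so $w_r>0$. The three sums telescope, with $f_{-1}=\mathbf 1$. ∎

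## 3. Problem statement

Agent $j$ has an input $u^j(k)\in\mathbb R^d$, with $u^j(k)=0$ for $k\le0$ and increments $v^j(k)=u^j(k)-u^j(k-1)$. Fix $\mu,\gamma>0$. A vector $v$ is *admissible* if

$$
|v^j|\le\mu\ \text{ for all } j,\qquad\|\Pi v\|\le\gamma.
$$

An input is admissible if every $v(k)$ is. These are discrete-time versions of the rate bounds in [1, Lemma 5.2], with a common $\mu$.

An *algorithm with authority $c$* for agent $i$ consists of an initial state $x(0)$ and, for each $k\ge1$, a Borel function $x(k)$ of the data

$$
\{u^j(l):\ l\le k-r_j,\ 1\le j\le N\},\tag{6}
$$

such that $|x(k)-x(k-1)|\le c$ on admissible inputs. It may depend on the digraph and on $\mu,\gamma,c$.

This definition covers deterministic protocols with one round of communication per step, whether linear or not. Conversely, flooding supplies every agent with its data (6), so all agents can attain their upper bounds at once.

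**Problem 1** (Optimal tracking under limited control authority). Determine

$$
J_d=\inf\ \sup\ \limsup_{k\to\infty}|x(k)-\bar u(k)|,
$$

where the infimum is over algorithms with authority $c$ and $x(0)=0$, and the supremum is over admissible inputs. □

If $c<\mu$, the inputs outrun the agent and $J_d=\infty$. We therefore assume $c\ge\mu$ and set

$$
\kappa=\frac{c^2-\mu^2}{\gamma^2},\qquad A_r=\min\big\{\mu q_r,\gamma\sqrt{q_r/n_r}\big\}.
$$

With this notation, (1) reads $A=\sum_{r=0}^{D-1}A_r$ and $B=\mu\sum_{r=0}^{D-1}W_r$.

## 4. Dynamic average consensus with scalar inputs

Here we show that the speed limit costs nothing on the line. We start with two lemmas that hold in every dimension.

**Lemma 4.1** (Increments that the agent has not seen). *Let $0\le r<D$. The largest value of $|\bar v|$ over admissible $v$ vanishing on $\mathcal B_r$ is $A_r$.*

*Proof.* Clearly $|\bar v|\le\mu q_r$. The entries outside $\mathcal B_r$ have mean $\bar v/q_r$, so

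$$
\gamma^2\ge n_r|\bar v|^2+(N-n_r)\,|\bar v/q_r-\bar v|^2=(n_r/q_r)|\bar v|^2.
$$

The value $A_r$ is attained by setting all those entries equal to $(A_r/q_r)\xi$, for any unit vector $\xi$. ∎

**Lemma 4.2** (From a finite horizon to the ultimate error). *Let $\eta>0$ and $K\ge1$. Suppose that every algorithm with authority $c$ and $|x(0)|\le\eta$ has an admissible input with $|x(K)-\bar u(K)|\ge\eta$. Then every algorithm with authority $c$, from any initial state, has a bounded admissible input with $\limsup_k|x(k)-\bar u(k)|\ge\eta$.*

*Proof.* We build the input in blocks of length $2K$, each starting and ending with all inputs at the origin. Let a block start at time $k_0$. With the past fixed, the algorithm acts on the continuation as an algorithm with initial state $x(k_0)$.

If $|x(k_0)|>\eta$, the error already exceeds $\eta$, and we keep the inputs at rest. Otherwise we apply the $K$ increments given by the hypothesis, followed by their negatives. The error reaches $\eta$ in every block, and $|u^j(k)|\le\mu K$ throughout. ∎

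All our lower bounds pass through this lemma. They therefore hold for bounded inputs, as assumed of the average in [1, Lemma 5.2].

**Theorem 4.1** (Optimal error for scalar inputs). *For every $c\ge\mu$ and $d\ge1$, one has $J_d\ge A$. Moreover, $J_1=A$.*

*Proof.* For $0\le r<D$, let $v(D-r)$ be the extremal vector of Lemma 4.1, with a common $\xi$. This input and its negative give the same data at time $D$, while $\bar u(D)=\pm A\xi$. Lemma 4.2 gives $J_d\ge A$.

Now let $d=1$. Let $m_k^+$ and $m_k^-$ be the largest and smallest values of $\bar u(k)$ over admissible inputs consistent with the data at time $k$. By compactness these are semicontinuous, and so Borel, functions of the data.

Half the difference of two consistent inputs is admissible. Its increment at time $k-r$ vanishes on $\mathcal B_r$ for $r<D$, and vanishes entirely for $r\ge D$. Hence $m_k^+-m_k^-\le2A$ by Lemma 4.1. The interval $I_k=[m_k^+-A,\ m_k^-+A]$ is therefore nonempty, and its points are within $A$ of $\bar u(k)$.

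An input consistent at time $k+1$ is also consistent at time $k$. Thus $m_{k+1}^+\le m_k^++\mu$ and $m_{k+1}^-\ge m_k^--\mu$, so every point of $I_k$ is within $\mu$ of $I_{k+1}$. Starting from $0\in I_0$, let $x(k+1)$ be the point of $I_{k+1}$ nearest to $x(k)$. This algorithm has authority $\mu$ and error at most $A$. ∎

## 5. Dynamic average consensus with vector inputs

Like the design in [1], our algorithm has an information phase and a motion phase:

$$
z(k)=\bar u(k-D)+\sum_{r=0}^{D-1}b_r\sum_{j\in\mathcal B_r}v^j(k-r),\tag{7a}
$$

$$
x(k)=x(k-1)+\operatorname{sat}_c\big(z(k)-x(k-1)\big).\tag{7b}
$$

Since $b_rn_r\le1$, the information phase shrinks each partial average towards zero. The agent commits to only part of a displacement until enough inputs have confirmed it, and so saves authority for later corrections.

We first analyze the motion phase by treating displacements as work in a queue.

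**Lemma 5.1** (Error of the motion phase). *Suppose that $\bar v(k)=\sum_{r=0}^D\ell_r(k)$, with $\ell_r(k)=0$ for $k\le0$, and that for all $k$*

$$
\sum_{r=0}^D|\ell_r(k)|\le c,\qquad\sum_{r>a}|\ell_r(k)|\le t_a\quad(0\le a<D).
$$

*Let $z(k)=\sum_r\sum_{l\le k-r}\ell_r(l)$. Then (7b) with $x(0)=0$ gives $|x(k)-\bar u(k)|\le\sum_at_a$ for all $k$. The same holds with any norm in place of $|\cdot|$.*

*Proof.* Define

$$
U(k)=\sum_{r=0}^D\ \sum_{k-r<l\le k}|\ell_r(l)|,\qquad V(k)=|z(k)-x(k)|+U(k).
$$

Then $|x(k)-\bar u(k)|\le V(k)$, and grouping terms by $a=k-l$ gives $U(k)\le\sum_at_a$. If $x(k)=z(k)$, then $V(k)=U(k)$. Otherwise the command saturates, and

$$
|z(k)-x(k)|=|z(k)-x(k-1)|-c\le|z(k-1)-x(k-1)|+\sum_r|\ell_r(k-r)|-c.
$$

Since $U(k)-U(k-1)=\sum_r|\ell_r(k)|-\sum_r|\ell_r(k-r)|$, in this case

$$
V(k)\le V(k-1)+\sum_r|\ell_r(k)|-c\le V(k-1).\tag{8}
$$

The claim follows by induction from $V(0)=0$. ∎

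**Theorem 5.1** (Upper bound on the tracking error). *Let $d\ge1$ and $c\ge\mu$. With $x(0)=0$, the algorithm (7) satisfies, for every admissible input and every $k$,*

$$
|x(k)-\bar u(k)|\le B+\gamma\sum_{r=0}^{D-1}\sqrt{q_r/n_r}.\tag{9}
$$

*The right-hand side equals $A+B$ if $\gamma\le\mu/\sqrt2$. For arbitrary $\gamma$, the algorithm (7) designed for the authority $c'=\min\{c,\sqrt2\mu\}$ has error at most $4A+B$.*

*Proof.* Use Lemma 2.1 with $R=D$, and put $\ell_r(k)=\langle h_r,v(k)\rangle_\kappa$. By (4),

$$
\ell_r=b_r\sum_{j\in\mathcal B_r}v^j-b_{r-1}\sum_{j\in\mathcal B_{r-1}}v^j.\tag{10}
$$

Since $b_D=1/N$, these pieces sum to $\bar v$, and the signal $z$ of Lemma 5.1 is (7a). The Cauchy–Schwarz and Bessel inequalities, together with (3), give

$$
\Big(\sum_r|\ell_r|\Big)^2\le\sum_r\frac{|\ell_r|^2}{w_r}\le\|v\|_\kappa^2\le\mu^2+\kappa\gamma^2=c^2.\tag{11}
$$

Next, $\ell_r=w_r\bar v+\langle h_r,\Pi v\rangle_\kappa$ and $\sum_{r>a}w_r=W_a$. The same two inequalities, with (3) and (5), give

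$$
\sum_{r>a}|\ell_r|\le\mu W_a+\sqrt{W_a}\,\|\Pi v\|_\kappa\le\mu W_a+\gamma\sqrt{q_a/n_a}.\tag{12}
$$

Lemma 5.1 now proves (9). For $0\le r<D$ we have $n_rq_r\ge1/2$, so $A_r=\gamma\sqrt{q_r/n_r}$ when $\gamma\le\mu/\sqrt2$.

For the last claim, mark by primes the quantities computed from $c'$. It suffices to show that $\sum_{r>a}|\ell_r'|\le4A_a+\mu W_a$ for each $a$.

*Case $A_a=\gamma\sqrt{q_a/n_a}$.* If $c'=c$, apply (12). Otherwise $\kappa'=\mu^2/\gamma^2$, so $\mu W_a'\le\mu q_a/(2\sqrt{\kappa'n_a})\le A_a$, and (12) again suffices.

*Case $A_a=\mu q_a$.* For $r\ge1$,

$$
0\le(b'_{r-1}-b'_r)n_{r-1}=b'_r(n_r-n_{r-1})\frac{\kappa'n_{r-1}}{1+\kappa'n_{r-1}}\le b'_r(n_r-n_{r-1}).
$$

Thus (10) gives $|\ell_r'|\le2\mu b_r'(n_r-n_{r-1})$, and

$$
\sum_{r>a}|\ell_r'|\le2\mu\,\frac{N-n_a}{n_a}=\frac{2\mu q_a}{1-q_a}.
$$

This is at most $4\mu q_a$ if $q_a\le1/2$. If $q_a>1/2$, then (11) bounds the sum by $c'\le4\mu q_a$. ∎

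**Remark 5.1** (Arbitrary initial conditions). If $c>\mu$, these bounds hold after a finite time for arbitrary $x(0)$ and $u^j(0)$, with (7) run from time $D$ on. Indeed, $b_0=w_0$, so $|\ell_0|\le\mu w_0$, and (11) gives

$$
2c\sum_r|\ell_r|=\sum_r\frac{|\ell_r|^2}{w_r}+c^2-\sum_r\frac{(cw_r-|\ell_r|)^2}{w_r}\le2c^2-w_0(c-\mu)^2.
$$

By (8), $V$ drops by a fixed amount at every step until $x=z$. The induction in Lemma 5.1 applies from that time on. □

**Remark 5.2** (Polyhedral speed limits). Suppose that the speeds of the inputs and of the agent are measured in a norm $|\cdot|_P$ whose unit ball is a polytope with vertices $p_1,\dots,p_m$. Then an error $O(\gamma)$ is possible even with $c=\mu$.

To see this, triangulate the boundary using these vertices. This yields piecewise linear functions $\lambda_a\ge0$, with some Lipschitz constant $L$, such that $y=\sum_a\lambda_a(y)p_a$ and $|y|_P=\sum_a\lambda_a(y)$. Take

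$$
\ell_0=\sum_a\big(\lambda_a(v^i)-L\gamma\big)_+p_a,\qquad\ell_D=\bar v-\ell_0,
$$

and let the other pieces be zero. Since $|v^i-\bar v|\le\gamma$, the coefficients $\lambda_a(\bar v)-(\lambda_a(v^i)-L\gamma)_+$ of $\ell_D$ lie in $[0,2L\gamma]$. Hence $|\ell_0|_P+|\ell_D|_P\le|\bar v|_P\le\mu$, and Lemma 5.1 bounds the error in this norm by $2mLD\gamma$.

Coordinatewise saturation, as suggested in [1], is of this type. The obstruction in the next section comes from the curvature of the Euclidean ball. □

## 6. Lower bounds for vector inputs

In this section, the inputs travel at full speed along a heading that turns at random. Distant inputs begin each turn before agent $i$ can learn of it. The next lemma converts such inputs into lower bounds.

**Lemma 6.1** (Random headings). *Let $(\omega_k)_{k\ge0}$ be random unit vectors adapted to a filtration $(\mathcal F_k)$, with $\mathbb E[\omega_{k+1}\mid\mathcal F_k]=\rho\,\omega_k$ and $0\le\rho<1$. Let $v(k)$, $k\ge1$, be random admissible vectors such that $v^j(k)$ is $\mathcal F_{k+r_j}$-measurable. Then, for every integer $R\ge1$,*

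$$
J_d\ge\liminf_{k\to\infty}\mathbb E[\bar u(k)\cdot\omega_{k+R}]-\frac{c\rho^R}{1-\rho}.\tag{13}
$$

*If also $v(k)$ is $\mathcal F_{k+R}$-measurable and $\mathbb E[\bar v(k)\cdot\omega_{k+R}]=p$ for all $k\ge1$, then*

$$
J_d\ge\frac{p-c\rho^R}{1-\rho}.\tag{14}
$$

*Proof.* For any algorithm, $x(l)$ is $\mathcal F_l$-measurable, by (6). Conditioning each increment on $\mathcal F_l$ gives

$$
\mathbb E[x(k)\cdot\omega_{k+R}]\le\rho^{k+R}|x(0)|+c\sum_{l=1}^k\rho^{k+R-l}\le\rho^{k+R}|x(0)|+\frac{c\rho^R}{1-\rho}.
$$

Let $\eta>0$ be smaller than the right-hand side of (13). There is then a $K$ such that $\mathbb E[(\bar u(K)-x(K))\cdot\omega_{K+R}]>\eta$ for every algorithm with $|x(0)|\le\eta$. Some realization has error at least $\eta$ at time $K$, and Lemma 4.2 proves (13).

Under the additional hypotheses, $\mathbb E[\bar u(k)\cdot\omega_{k+R}]=p\sum_{l=1}^k\rho^{k-l}$, which gives (14). ∎

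The next two proofs use planar headings. Let $Z_1,Z_2,\dots$ be independent, identically distributed, symmetric random variables, and let $(\mathcal F_k)$ be their filtration. For $s>0$, put

$$
\mathsf e(\theta)=(\cos\theta,\sin\theta,0,\dots,0),\qquad\theta_k=s\sum_{l=1}^kZ_l,\qquad\omega_k=\mathsf e(\theta_k).
$$

These headings satisfy the hypothesis of Lemma 6.1 with $\rho=\mathbb E\cos(sZ_1)$, provided this number lies in $[0,1)$.

### 6.1 No speed margin

**Theorem 6.1** (Optimal error at equal speeds). *If $d\ge2$ and $c=\mu$, then $J_d=\mu\bar r$ for every $\gamma>0$.*

*Proof.* The algorithm $x(k)=\frac1N\sum_ju^j(k-r_j)$ has authority $\mu$ and error at most $\mu\bar r$.

For the converse, let the $Z_l$ be uniform signs, so that $\rho=\cos s$. Take $v^j(k)=\mu\,\omega_{k+r_j}$. Each entry is within $\mu sD$ of $\mu\omega_k$, so $\|\Pi v(k)\|\le\sqrt N\mu sD$, and the input is admissible for small $s$. By (14) with $R=D$,

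$$
J_d\ge\frac\mu N\sum_j\frac{\rho^{D-r_j}-\rho^D}{1-\rho}.
$$

The right-hand side tends to $\mu\bar r$ as $s\to0$. ∎

At equal speeds, then, knowing that the input velocities almost agree does not improve the worst-case error at all.

### 6.2 Arbitrary speed margin

A faster agent recovers from slow turns, so the inputs must now turn as sharply as $\gamma$ allows. The difficulty is to enforce $\|\Pi v\|\le\gamma$ on every realization. Rescaling the whole vector would leak future turns to agent $i$. We instead spend the disagreement budget one layer at a time.

**Theorem 6.2** (Lower bound in dimension two or more). *If $d\ge2$ and $c\ge\mu$, then $J_d\ge B/10$.*

*Proof.* Fix $1\le R\le D$, and take $h_r,w_r$ from Lemma 2.1. Set

$$
M=(\kappa+1/N)\frac{\gamma^2}{\mu^2},\qquad W=\sum_{r=0}^{R-1}W_r,\qquad s^2=\frac{27M}{2W}.
$$

Let the $Z_l$ be standard Gaussian, so that $\rho=e^{-s^2/2}$. We construct $v(k)$ by the same rule for each $k\ge1$.

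*Step 1: moments of the predicted turn.* For $0\le r\le R$, let $\vartheta_r=\theta_{k+r}-\theta_k$ and

$$
X_r=\mathbb E[\sin\vartheta_R\mid\mathcal F_{k+r}]=\rho^{R-r}\sin\vartheta_r,\qquad T_r=\sum_{l=1}^rw_lX_l^2,\qquad\tau=\mathbb ET_R.
$$

With $t=e^{-2s^2r}$, we have $\mathbb E\sin^2\vartheta_r=(1-t)/2$ and

$$
\mathbb E\sin^4\vartheta_r=\frac{3-4t+t^4}{8}=\frac{(1-t)^2(3+2t+t^2)}8\le3\big(\mathbb E\sin^2\vartheta_r\big)^2.
$$

The first formula gives $\mathbb EX_r^2=\rho^{2R}\sinh(s^2r)\ge\rho^{2R}s^2r$. Lemma 2.1 and Minkowski's inequality therefore yield

$$
\tau\ge\rho^{2R}s^2W=\tfrac{27}2M\rho^{2R},\qquad\mathbb ET_R^2\le3\tau^2.\tag{15}
$$

*Step 2: spending the budget.* Define

$$
g(t)=g_0\Big(1-\frac{2t}{9\tau}\Big)_+,\qquad g_0=\sqrt{\frac{2M}{3\tau}},\qquad\text{so that}\quad\int_0^\infty g^2=M.
$$

For $1\le r\le R$, let $y_r$ be $X_r$ times the mean of $g$ over $[T_{r-1},T_r]$, with $y_r=0$ if $X_r=0$. Then $y_r$ is $\mathcal F_{k+r}$-measurable. By Cauchy–Schwarz, $w_ry_r^2\le\int_{T_{r-1}}^{T_r}g^2$. Hence, on every realization,

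$$
\sum_rw_ry_r^2\le M,\qquad\sum_rw_ry_rX_r=\int_0^{T_R}g\ge g_0\Big(T_R-\frac{T_R^2}{9\tau}\Big).
$$

Taking expectations and using (15),

$$
\mathbb E\sum_rw_ry_rX_r\ge\tfrac23g_0\tau=\sqrt{8M\tau/27}\ge2M\rho^R.\tag{16}
$$

*Step 3: the input.* Let

$$
\phi=\sum_{r=1}^Ry_rh_r,\qquad v^j(k)=\mu\,\mathsf e(\theta_k+\phi^j).
$$

Since $h_r^j=0$ for $r>r_j$, the entry $v^j(k)$ is $\mathcal F_{k+\min\{r_j,R\}}$-measurable. Orthogonality gives $\|\phi\|_\kappa^2\le M$. By the two expressions in (3),

$$
\frac1N\sum_j(\phi^j)^2\le M,\qquad\|\Pi\phi\|\le\gamma/\mu.
$$

As $\mathsf e$ is $1$-Lipschitz, (2) shows that $v(k)$ is admissible.

*Step 4: the lead of the inputs.* Taylor's theorem gives $\cos(\vartheta-\varphi)\ge\cos\vartheta+\varphi\sin\vartheta-\varphi^2/2$. Moreover, $\bar\phi=\sum_rw_ry_r$ and $\mathbb E[y_r\sin\vartheta_R]=\mathbb E[y_rX_r]$. By (16),

$$
p=\frac\mu N\sum_j\mathbb E\cos(\vartheta_R-\phi^j)\ge\mu\big(\rho^R+2M\rho^R-M/2\big).
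$$

We also have $c-\mu\le\kappa\gamma^2/(2\mu)\le\mu M/2$ and $\rho^R\ge1-s^2R/2$. Therefore

$$
p-c\rho^R\ge\mu M\big(\tfrac32\rho^R-\tfrac12\big)\ge\mu M\big(1-\tfrac34s^2R\big).
$$

If the last expression is positive, then (14) and $1-\rho\le s^2/2$ give

$$
J_d\ge\mu\Big(\frac{2M}{s^2}-\frac32MR\Big)=\frac{4\mu}{27}\sum_{r=0}^{R-1}\Big(W_r-\frac{81}8M\Big).\tag{17}
$$

Otherwise (17) holds trivially.

*Step 5: choice of $R$.* Since $W_r$ decreases, maximizing (17) over $R$ and using $J_d\ge0$ gives

$$
\mu\sum_{r=0}^{D-1}\big(W_r-\tfrac{81}8M\big)_+\le\tfrac{27}4J_d.
$$

What remains of the $r$th term of $B$ is $\mu\min\{W_r,\frac{81}8M\}$. This is at most $\mu q_r$. By (5), it is also at most $\mu\sqrt{81MW_r/8}\le3.2\,\gamma\sqrt{q_r/n_r}$. Thus $B\le6.75\,J_d+3.2\,A\le10\,J_d$, by Theorem 4.1. ∎

In high enough dimension, successive turns can be made in orthogonal directions, and the constant improves. The proof is in Appendix A.

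**Theorem 6.3** (Lower bound in high dimension). *If $d>D$ and $c\ge\mu$, then $J_d\ge B/(1+2\gamma^2/\mu^2)$.*

### 6.3 The required speed margin

Theorems 4.1, 5.1 and 6.2 combine into the following characterization.

**Corollary 6.1** (Solution of Problem 1 up to universal constants). *For every strongly connected digraph, every agent, every $d\ge2$, and all $\gamma>0$ and $c\ge\mu>0$,*

$$
\max\{A,B/10\}\le J_d\le4A+B.
$$

*The algorithm (7) with authority $\min\{c,\sqrt2\mu\}$ has error at most $14J_d$.*

To express this in terms of the margin $\varepsilon=c-\mu$, define

$$
S_1=\sum_{r=0}^{D-1}\Big(\frac1{n_r}-\frac1N\Big)^{1/2},\qquad S_2=\sum_{r=0}^{D-1}\Big(\frac1{n_r}-\frac1N\Big).
$$

**Corollary 6.2** (Error as a function of the margin). *Let $d\ge2$, $\gamma\le\mu/\sqrt2$ and $\gamma^2/\mu\le\varepsilon\le\mu$. Then*

$$
\max\Big\{\gamma S_1,\ \frac{\gamma^2S_2}{40\,\varepsilon}\Big\}\le J_d\le\gamma S_1+\frac{\gamma^2S_2}{2\varepsilon}.
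$$

*Proof.* Here $A=\gamma S_1$. We have $2\mu\varepsilon\le\kappa\gamma^2\le3\mu\varepsilon$ and $\gamma^2\le\mu\varepsilon$. For $r\ge0$, it follows that

$$
2\mu\varepsilon n_r\le\gamma^2(1+\kappa n_r)\le4\mu\varepsilon n_r.
$$

Hence $\gamma^2S_2/(4\varepsilon)\le B\le\gamma^2S_2/(2\varepsilon)$. Now apply (9) and Corollary 6.1. ∎

**Remark 6.1** (How far the margin of [1] can be reduced). Let $d\ge2$ and $\gamma\le\mu/\sqrt2$. The lower bound $A$ does not use the speed limit, and $B\to0$ as $c\to\infty$. So $A=\gamma S_1$ is the optimal error without a speed limit. Since $S_2\le S_1$, the margin $\varepsilon=\gamma$ gives $J_d\le\frac32A$ on every digraph. Within the range of Corollary 6.2, $J_d=O(A)$ holds exactly when $\varepsilon=\Omega(\gamma S_2/S_1)$.

Now fix the digraph, and let $\gamma/\mu\to0$ and $\varepsilon/\gamma\to0$. Then $B\ge\mu q_0/(1+\kappa)$ gives $B/A\to\infty$, and so $J_d/A\to\infty$. If $d>D$, then (9) and Theorem 6.3 show that $J_d/B\to1$, so (7) is asymptotically optimal. This covers complete graphs with planar inputs. □

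## 7. Examples

Consider the directed ring of six agents used in the simulations of [1]. Here $\bar r=2.5$, $S_1\approx2.37$ and $S_2=1.45$. For $\mu=1$ and $\gamma=0.001$, our results give the following optimal errors.

| Authority $c$ | Scalar inputs | Planar inputs |
|---|---|---|
| $1$ | $\approx0.00237$ | $2.5$ |
| $1.001$ | $\approx0.00237$ | between $0.00236$ and $0.0031$ |

In the plane, adding $0.1\%$ to the control authority reduces the optimal error by a factor of more than $800$. On the line it has no effect.

The next table gives orders of magnitude for three families of graphs. The last column is the critical margin of Remark 6.1, assuming $\gamma/\mu$ is small enough for it to lie in the range of Corollary 6.2.

| Graph | $n_r$ for $r<D$ | $S_1$ | $S_2$ | Critical margin |
|---|---|---|---|---|
| Complete | $1$ | $1$ | $1$ | $\gamma$ |
| Square grid | $(r+1)^2$ | $\log N$ | $1$ | $\gamma/\log N$ |
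| Ring, directed or not | $r+1$ | $\sqrt N$ | $\log N$ | $\gamma\log N/\sqrt N$ |

## 8. Conclusions

We have characterized the best worst-case accuracy of deterministic, discrete-time dynamic average consensus under a Euclidean speed limit, on every fixed strongly connected digraph. The answer is exact for scalar inputs and at equal speeds, and it holds up to universal constants otherwise. Once $c\ge\mu$, the speed limit is free on the line. In higher dimensions it adds the term $B$, which a shrinkage estimate followed by a saturated motion phase attains up to constants.

We have not determined the exact planar constant for positive margins on general digraphs. Other open directions are randomized algorithms, switching topologies, and whether the optimal dependence on the digraph can be reached with short messages or with private inputs.

## Appendix A. Proof of Theorem 6.3

Let $W=\sum_{r=0}^{D-1}W_r$, so that $B=\mu W$. Choose $t>0$ so that the vectors

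$$
\phi^j=t\,(f_0^j,\dots,f_{D-1}^j)\in\mathbb R^D
$$

satisfy $\|\Pi\phi\|=\gamma/\mu$. Since $\phi^i=0$, we have $|\phi^j|^2=|\phi^j-\phi^i|^2\le2\gamma^2/\mu^2$. Summing (3) over the $f_r$, and using $\|f_r\|_\kappa^2=W_r$, gives

$$
\frac1N\sum_j|\phi^j|^2+\frac{\kappa\gamma^2}{\mu^2}=t^2W.\tag{18}
$$

Let $\nu^j=\mu(1+|\phi^j|^2)^{-1/2}$. The vector $\nu^j(1,\phi^j)\in\mathbb R^{D+1}$ is the projection of $\mu(1,\phi^j)$ onto the ball of radius $\mu$. By (2), these $N$ vectors form an admissible family. Define

$$
G=\frac tN\sum_{r=0}^{D-1}\sum_j\nu^jf_r^j,\qquad m=c-\bar\nu>0.
$$

The bound on $|\phi^j|$, the inequality $(1+a)^{-1/2}\ge1-a/2$ and (18) give

$$
G\ge\frac{\mu tW}{\sqrt{1+2\gamma^2/\mu^2}},\qquad m\le\frac{\kappa\gamma^2}{2\mu}+\frac\mu{2N}\sum_j|\phi^j|^2=\frac{\mu t^2W}2.
$$

It therefore suffices to prove that $J_d\ge G^2/(2m)$.

*Case $m>G$.* The scalar vector $(t\nu^jf_r^j)_j$ is a coordinate of an admissible family, so it is admissible. It vanishes on $\mathcal B_r$, so its mean is at most $A_r$ by Lemma 4.1. Thus $G^2/(2m)\le G\le A\le J_d$.

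*Case $m\le G$.* Put

$$
\rho=\frac{G^2-m^2}{G^2+m^2},\qquad s=\sqrt{1-\rho^2}=\frac{2mG}{G^2+m^2}.
$$

Fix a unit vector $\omega_0$. Given $\omega_0,\dots,\omega_k$, choose a unit vector orthogonal to the last $D$ of them, or to all of them if there are fewer. This is possible because $d>D$. Multiply it by an independent uniform sign to obtain $\zeta_{k+1}$, and set

$$
\omega_{k+1}=\rho\,\omega_k+s\,\zeta_{k+1}.
$$

These are unit vectors with $\mathbb E[\omega_{k+1}\mid\mathcal F_k]=\rho\,\omega_k$, where $(\mathcal F_k)$ is the filtration of the signs.

For $1\le l\le D$, the vector $\zeta_{k+l}$ is orthogonal to $\omega_k,\dots,\omega_{k+l-1}$, whose span contains $\zeta_{k+1},\dots,\zeta_{k+l-1}$. Hence $\omega_k,\zeta_{k+1},\dots,\zeta_{k+D}$ are orthonormal, and

$$
v^j(k)=\nu^j\Big(\omega_k+t\sum_{r=0}^{D-1}f_r^j\,\zeta_{k+r+1}\Big)
$$

is an isometric image of the admissible family above. Since $f_r^j=0$ for $r\ge r_j$, the entry $v^j(k)$ is $\mathcal F_{k+r_j}$-measurable.

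For $l\le k+1$, we have $\mathbb E[\omega_l\cdot\omega_{k+1}]=\rho^{k+1-l}$ and $\mathbb E[\zeta_l\cdot\omega_{k+1}]=s\rho^{k+1-l}$. For $l>k+1$, the latter expectation is zero. Summing the increments gives

$$
\lim_{k\to\infty}\mathbb E[\bar u(k)\cdot\omega_{k+1}]=\frac{\rho\bar\nu+sG}{1-\rho}.
$$

Finally, (13) with $R=1$ yields

$$
J_d\ge\frac{sG-\rho m}{1-\rho}=\frac{G^2+m^2}{2m}\ge\frac{G^2}{2m}.\qquad∎
$$
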